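# Vector Variational-Like Inequalities with Regular Kernels in Banach Spaces: A Criterion for Solvability on All Weakly Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Huang solved vector variational-like inequalities with relaxed η-α demipseudomonotone mappings when the skew-symmetric kernel η is completely continuous. We replace complete continuity by a one-sided condition (L) at the diagonal and dispense with the convexity of α. For regular kernels, which include all skew-symmetric kernels that are uniformly continuous on bounded sets, we show that (L) is also necessary: it holds if and only if every problem satisfying the remaining hypotheses is solvable on every nonempty weakly compact convex subset of the domain. The kernel need not be affine, differentiable or weakly continuous. As an application, the kernel $e^x-e^y$ on $\{x\in W^{1,q}((0,1)^N):|x|\le 1\}$, $1<q<\infty$, is never completely continuous, but has this solvability property exactly when $q>N$.

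*Mathematics subject classification (2020):* 49J40, 47J20, 47H05.

*Key words and phrases:* Vector variational-like inequality; relaxed η-α demipseudomonotone mapping; nonlinear kernel; KKM mapping; Baire category.

## 1. Introduction and Preliminaries

Vector variational inequalities originate with Giannessi [9]. In a variational-like inequality, the difference $x-y$ is replaced by a kernel $\eta(x,y)$. Existence theorems for scalar problems of this kind were obtained under relaxed η-α monotonicity by Fang and Huang [6] and under relaxed η-α pseudomonotonicity by Bai, Zhou and Ni [1].

Chen [3] studied mappings $A(u,v)$ that are completely continuous in $u$ and monotone in $v$. Wu and Huang [15] introduced the vector-valued relaxed η-α demipseudomonotone mappings, for which $A(\cdot,v)$ only has to turn weak convergence into pointwise convergence of operators. To pass to the limit in the pairing, their existence theorems [15, Theorems 3.1 and 3.2] require η to be completely continuous in each variable. A similar exchange of weak and norm continuity between the two factors appears in [12]. Some restriction on η is needed, since Frasca and Villani [8] found a continuous affine operator whose variational inequality on a Hilbert ball has no solution (see also [14]). However, complete continuity excludes natural function-space versions of $e^x-e^y$, the kernel that serves as the example in [15].

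In this paper we ask for which nonlinear kernels the existence theorem is true. The convexity hypothesis of [15] confines the scalarized values of $A$ to a cone $C_\eta$ determined by η, and this cone can supply compactness that η lacks. We express this by a condition (L). In Section 2 we prove by the KKM technique that (L) is sufficient. In Section 3 we prove the main result: for regular kernels, (L) is necessary and sufficient for solvability on all weakly compact convex subsets. We know of no earlier characterization of this kind for nonlinear kernels. Examples show that the converse fails if one tests only a single subset, or if regularity is weakened to continuity and boundedness.

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $X$, and $Y\ne\{0\}$ is a real Banach space ordered by a pointed closed convex cone $P$ with $\operatorname{int}P\neq\emptyset$. We write $a\ge b$ if $a-b\in P$, and $a>b$ if $a-b\in\operatorname{int}P$. The dual cone is $P^*$, the space $L(X,Y)$ carries the operator norm, and $\rightharpoonup$ denotes weak convergence. A mapping is *completely continuous* if it is continuous from the weak to the norm topology.

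**DEFINITION 1.1.** A mapping $\eta:K\times K\to X$ is a *kernel* if $\eta(x,y)+\eta(y,x)=0$ and $s\mapsto\eta(x+s(w-x),y)$ is weakly continuous on $[0,1]$, for all $x,y,w\in K$. A kernel is *regular* if it is norm continuous and bounded on bounded sets, and if, for every bounded $B\subset K$,
$$\omega_B(s):=\sup\{\|\eta(x+t(w-x),y)-\eta(x,y)\|:\ x,y,w\in B,\ 0\le t\le s\}\to0\quad(s\to0^+).$$

Every kernel that is uniformly continuous on bounded sets is regular.

**DEFINITION 1.2.** ([15]) Let $\alpha:X\to Y$ satisfy $\alpha(tz)=t^p\alpha(z)$ for $t>0$ and $z\in X$, where $p>1$. A mapping $A:K\times K\to L(X,Y)$ is *relaxed η-α demipseudomonotone* if

(i) for all $w,x,y\in K$,
$$\langle A(w,y),\eta(x,y)\rangle\not<0\ \Longrightarrow\ \langle A(w,x),\eta(x,y)\rangle\ge\alpha(x-y);$$

(ii) $w\mapsto\langle A(w,v),\xi\rangle$ is completely continuous for all $v\in K$ and $\xi\in X$.

**DEFINITION 1.3.** The mapping $A$ is *η-admissible* if

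(a) it is relaxed η-α demipseudomonotone for some completely continuous α;

(b) each $A(w,\cdot)$ is continuous on the intersection of $K$ with any finite-dimensional subspace;

(c) $x\mapsto\langle A(w,z),\eta(x,y)\rangle$ is convex on $K$ with respect to $P$, for all $w,y,z\in K$.

These are the assumptions made on $A$ and α in [15, Theorem 3.1], without the convexity of α. For a convex set $D\subset K$, we consider the problem of finding $u\in D$ such that
$$\langle A(u,u),\eta(v,u)\rangle\not<0,\quad\forall v\in D.\tag{1.1}$$

For $f\in X^*$, put
$$f[x,y]=\langle f,\eta(x,y)\rangle,\qquad C_\eta=\{f\in X^*:\ f[\cdot,y]\text{ is convex on }K\text{ for every }y\in K\}.$$
Then $f[x,y]=-f[y,x]$ and $f[x,x]=0$. The set $C_\eta$ is a weak\* closed convex cone, and (c) says that $\pi\circ A(w,z)\in C_\eta$ for all $\pi\in P^*$.

**DEFINITION 1.4.** A kernel η satisfies *condition* (L) *at* $u\in K$ if
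$$\liminf_{n\to\infty}f_n[u_n,u]\ge0$$
for every weak\* convergent sequence $(f_n)$ in $C_\eta$ and every sequence $u_n\rightharpoonup u$ in $K$. It is *of type* (L) if this holds at every $u\in K$.

**REMARK 1.1.** If each $\eta(\cdot,u)$ is completely continuous, then $\|\eta(u_n,u)\|\to0$, so η is of type (L). If $\eta(x,y)=G(x)-G(y)$, then (L) is the lower inequality in the definition of Mosco convergence [13] for the convex functions $f_n\circ G$.

**LEMMA 1.1.** (Fan [5]) *Let $D$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $G(v)$, $v\in D$, be closed subsets of $D$ such that $\operatorname{co}E\subset\bigcup_{v\in E}G(v)$ for every finite $E\subset D$. Then $\bigcap_{v\in D}G(v)\ne\emptyset$.*

**LEMMA 1.2.** (Eberlein–Šmulian; see [7]) *Every point of the weak closure of a relatively weakly compact set in a Banach space is the weak limit of a sequence from that set.*

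Let Λ be the cone of nonnegative sequences $\lambda=(\lambda_n)_{n\ge0}$ in $\ell_1$, with unit vectors $\mathbf e_n$, and put $|\lambda|=\sum\lambda_n$. If $u\in K$, $z_n\rightharpoonup0$ and $u+3z_n\in K$ for all $n\ge 0$, we write
$$x(\lambda)=u+\sum_{n\ge0}\lambda_nz_n,\qquad\lambda\in\Lambda.\tag{1.2}$$
This point lies in $K$ whenever $|\lambda|\le3$. The next lemma will take the place of weak continuity of η. Its use of category is in the spirit of Kenderov's theorem on the generic continuity of monotone operators [10].

**LEMMA 1.3.** *Let η be a norm continuous kernel, and let $u$ and $(z_n)$ be as in (1.2). Let $G\subset C_\eta$ be finite, $\delta>0$ and $0<r<1$. Then there are $\mu\in\Lambda$ with $|\mu|<r$, a number $t$ with $0<t\le\mu_0$, and an integer $m$ such that $b=x(\mu)$ satisfies*
$$g[b+tz_n,b]\le\delta t,\quad\forall g\in G,\ \forall n\ge m.$$

*Proof.* The set $\Omega=\{\lambda\in\Lambda:|\lambda|<r\}$ is open in the complete metric space Λ, so it is a Baire space. By continuity, the sets
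$$E_n=\{\lambda\in\Omega:\ g[x(\lambda),x(\lambda)-\tau\lambda_nz_n]\le\delta\tau\lambda_n,\ \forall g\in G,\ \forall\tau\in[0,1]\}$$
are closed in Ω.

We claim that each $\lambda\in\Omega$ belongs to all but finitely many $E_n$. Suppose not, and put $x=x(\lambda)$. There are $g\in G$, an infinite set $I$ and numbers $s_n\in(0,\lambda_n]$ such that
$$g[x-s_nz_n,x]<-\delta s_n,\quad n\in I.$$
Let $z=\sum c_nz_n$ be a finite convex combination with indices in $I$. Then $x$ is the convex combination of $x+z$ and the points $x-s_nz_n$ with weights proportional to $1$ and $c_n/s_n$. Since $g[\cdot,x]$ is convex and vanishes at $x$,
$$0\le g[x+z,x]+\sum\frac{c_n}{s_n}\,g[x-s_nz_n,x]\le g[x+z,x]-\delta.$$
By Mazur's theorem, $\|z\|$ can be made arbitrarily small. This contradicts the continuity of η and proves the claim.

By Baire's theorem, some $\bigcap_{n\ge m}E_n$ contains a nonempty set $V$ that is open in Λ. Choose $\mu\in V$ with $\mu_0>0$, and then $t\in(0,\mu_0]$ such that $\mu+t\mathbf e_n\in V$ for every $n$. The inequality defining $E_n$, with $\lambda=\mu+t\mathbf e_n$ and $\tau\lambda_n=t$, is the assertion. □

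## 2. Vector Variational-Like Inequalities with Kernels of Type (L)

In this section η is an arbitrary kernel, not necessarily regular. We treat weakly compact sets first and unbounded sets afterwards.

**THEOREM 2.1.** *Let $D\subset K$ be nonempty, weakly compact and convex. Assume that*

*(i) η satisfies (L) at every point of $K$ that is not an extreme point of $K$;*

*(ii) $A:K\times K\to L(X,Y)$ is η-admissible.*

*Then the solution set of (1.1) is nonempty and weakly compact. Every solution $u$ satisfies*
$$\langle A(u,u),\eta(v,u)\rangle\ge0,\quad\forall v\in D.\tag{2.1}$$

*Proof.* For $v\in D$, let
$$F(v)=\{u\in D:\langle A(u,u),\eta(v,u)\rangle\not<0\},$$
and let $G(v)$ be its weak closure. If a convex combination $u=\sum t_iv_i$ belonged to no $F(v_i)$, then (c) would give
$$0=\langle A(u,u),\eta(u,u)\rangle\le\sum t_i\langle A(u,u),\eta(v_i,u)\rangle<0,$$
which is impossible. By Lemma 1.1, the weakly compact set $S=\bigcap_{v\in D}G(v)$ is nonempty. It contains all solutions, and (2.1) implies (1.1). It therefore suffices to prove (2.1) for $u\in S$.

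Fix $v\in D\setminus\{u\}$, $s\in(0,1)$ and $\pi\in P^*$. The point $w=u+s(v-u)$ is not an extreme point of $K$. By Lemma 1.2 there are $u_n\in F(w)$ with $u_n\rightharpoonup u$. The functionals $f_n=\pi\circ A(u_n,w)$ belong to $C_\eta$ and converge weak\* to $f=\pi\circ A(u,w)$. Definition 1.2(i), applied to $A(u_n,\cdot)$, yields
$$f_n[w,u_n]\ge\pi(\alpha(w-u_n)).$$
Put $w_n=(1-s)u_n+sv$, so that $w_n\rightharpoonup w$. By convexity and skew-symmetry,
$$f_n[w_n,w]\le(1-s)f_n[u_n,w]+sf_n[v,w]\le-(1-s)\pi(\alpha(w-u_n))+sf_n[v,w].$$
The last expression converges, and by (L) at $w$ its limit is nonnegative. Since $\alpha(w-u)=s^p\alpha(v-u)$, we obtain
$$\pi\big(\langle A(u,w),\eta(v,w)\rangle\big)\ge(1-s)s^{p-1}\pi(\alpha(v-u)).\tag{2.2}$$

As $s\to0^+$, we have $A(u,w)\to A(u,u)$ in norm by (b), while $\eta(v,w)$ remains bounded and converges weakly to $\eta(v,u)$. Thus (2.2) gives $\pi(\langle A(u,u),\eta(v,u)\rangle)\ge0$. As $\pi\in P^*$ is arbitrary, (2.1) follows. □

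**THEOREM 2.2.** *Let $X$ be reflexive and let $K$ be unbounded. Assume (i) and (ii) of Theorem 2.1, and that*

*(iii) for some $r>0$ and some $y_0\in K$ with $\|y_0\|\le r$, we have $\langle A(z,z),\eta(z,y_0)\rangle>0$ whenever $z\in K$ and $\|z\|=r$.*

*Then (1.1) is solvable with $D=K$.*

*Proof.* Theorem 2.1 gives a point $u$ satisfying (2.1) on $K_r=\{z\in K:\|z\|\le r\}$. Taking $v=y_0$ and using (iii), we see that $\|u\|<r$. For $v\in K$ and small $t>0$, the point $u+t(v-u)$ lies in $K_r$. Hence
$$0\le\langle A(u,u),\eta(u+t(v-u),u)\rangle\le t\langle A(u,u),\eta(v,u)\rangle,$$
and $u$ is a solution on $K$. □

**REMARK 2.1.** By Remark 1.1, these results contain Theorems 3.1 and 3.2 of [15]. Omitting the convexity of α matters: a convex α satisfies $2^{-p}\alpha(z)\le\frac12\alpha(z)$, hence $\alpha\ge0$, and so it does not relax pseudomonotonicity. The KKM step and the truncation follow [15]. The intermediate point $w$ is used as in the classical proof that hemicontinuous monotone operators are pseudomonotone in the sense of Brézis [2].

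## 3. Vector Variational-Like Inequalities with Regular Kernels

We now prove the converse. The counterexample must take its values in $C_\eta$, so functionals cannot be subtracted or chosen freely. We join a sequence violating (L) by a polygonal curve, an idea that goes back to Klee's fixed-point-free mappings [11]. The difficulty is that a direction of descent for one functional may be a direction of ascent for the next. Lemma 1.3 provides a base point at which this effect is small.

**THEOREM 3.1.** *Let η be a regular kernel on $K$, and fix the ordered space $Y$. The following statements are equivalent:*

*(i) η is of type (L);*

*(ii) problem (1.1) is solvable for every η-admissible $A:K\times K\to L(X,Y)$ and every nonempty weakly compact convex $D\subset K$;*

*(iii) for every weak-to-weak\* continuous $T:K\to C_\eta$ with bounded range and every nonempty weakly compact convex $D\subset K$, there is $u\in D$ such that $\langle Tu,\eta(v,u)\rangle\ge0$ for all $v\in D$.*

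*Proof.* (i) ⟹ (ii) follows from Theorem 2.1.

(ii) ⟹ (iii). Take $\zeta\in\operatorname{int}P$ and set $\langle A(u,v),\xi\rangle=\langle Tu,\xi\rangle\zeta$. For real $c$, the relation $c\zeta\not<0$ means $c\ge0$. Hence $A$ is η-admissible with $\alpha=0$, and (1.1) is the inequality in (iii).

(iii) ⟹ (i). Suppose that (L) fails at $u$. We construct $T$ and $D$ in four steps.

*Step 1: normalization.* After passing to a subsequence and scaling, we have $\varepsilon>0$, points $u_n\rightharpoonup u$ in $K$ and functionals $f_n\in C_\eta$, $n\ge0$, such that
$$\|f_n\|\le1,\qquad f_n\to f\in C_\eta\ \text{weak}^*,\qquad f_n[u_n,u]\le-6\varepsilon.$$
Put $z_n=(u_n-u)/3$. Convexity gives $f_n[u+z_n,u]\le-2\varepsilon$.

With the notation (1.2), let $B=\{x(\lambda):\lambda\in\Lambda,\ |\lambda|\le3\}$. Let $M>0$ be a bound for $\|\eta\|$ on $B\times B$, and write $\omega=\omega_B$. For $\lambda,\lambda',\nu\in\Lambda$ with $|\lambda|,|\lambda'|\le2$ and $|\nu|\le1$,
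$$\|\eta(x(\lambda+\nu),x(\lambda'+\nu))-\eta(x(\lambda),x(\lambda'))\|\le2\omega(|\nu|).\tag{3.1}$$
Indeed, if $\nu\neq0$, then $x(\lambda+\nu)=x(\lambda)+|\nu|(w-x(\lambda))$ with $w=x(\lambda+\nu/|\nu|)\in B$. The second variable is treated in the same way, by skew-symmetry.

Put $a=M/\varepsilon$ and $h=f+af_0\in C_\eta$. Then $h[u+z_0,u]\le-M$. By (3.1), there is $r\in(0,1)$ such that every $x=x(\lambda)$ with $|\lambda|\le r$ satisfies
$$f_n[x+z_n,x]\le-\varepsilon\quad(n\ge0),\qquad h[x+z_0,x]<0.\tag{3.2}$$

*Step 2: descent along a polygonal curve.* Set
$$\beta=\frac{\varepsilon}{2(M+\varepsilon)},\qquad\delta=\frac{\beta\varepsilon}{6(1+a)}.$$
Apply Lemma 1.3 with $G=\{f,f_0\}$ to obtain $\mu$, $t$, $m$ and $b=x(\mu)$. Note that $t<1$. Since $f_n\to f$ weak\*, we can choose $\max\{m,1\}\le n_1<n_2<\cdots$ so that $g_k=f_{n_k}$ and $d_k=z_{n_k}$ satisfy
$$g_{k+1}[b+td_k,b]\le2\delta t,\qquad f_0[b+td_k,b]\le\delta t.\tag{3.3}$$
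Choose $\rho\in(0,r-|\mu|]$ with $2\omega(\rho)\le\delta t$, and let
$$Q=\{x(\mu+\nu):\nu\in\Lambda,\ |\nu|\le\rho\}.$$
For $x\in Q$ and $k\ge1$ we have
$$\begin{aligned}g_k[x+td_k,x]&\le-\varepsilon t,&\qquad g_k[x+td_{k+1},x]&\le Mt,\\ g_{k+1}[x+td_k,x]&\le3\delta t,&\qquad f_0[x+td_k,x]&\le3\delta t.\end{aligned}\tag{3.4}$$
The first line follows from convexity, (3.2) and the choice of $M$. The second follows from (3.1) and (3.3).

Consider a functional
$$g=\sigma g_k+(1-\sigma)g_{k+1}+af_0,\qquad0\le\sigma\le1.\tag{3.5}$$
If $\sigma\ge\beta$, then (3.4) gives
$$g[x+td_k,x]\le\big(-\beta\varepsilon+3(1+a)\delta\big)t=-\tfrac12\beta\varepsilon t.$$
If $\sigma<\beta$, then $\sigma M-(1-\sigma)\varepsilon<-\varepsilon/2\le-\beta\varepsilon$, and (3.4) gives
$$g[x+td_{k+1},x]\le(-\beta\varepsilon+3a\delta)t\le-\tfrac12\beta\varepsilon t.$$
In either case, $g[x+td_j,x]\le-\frac12\beta\varepsilon t$ for some $j\in\{k,k+1\}$.

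Since $t\le\mu_0$, the point $x-tz_0$ lies in $B$, so $g[x-tz_0,x]\le(1+a)M$. Fix $\kappa\in(0,1)$ with $\kappa(1+a)M<\frac12\beta\varepsilon t$. Convexity, applied to $x+td_j$, $x-tz_0$ and $x$ with weights $\tau$, $\tau\kappa$ and $1-\tau-\tau\kappa$, now yields
$$g[x+\tau t(d_j-\kappa z_0),x]<0,\qquad x\in Q,\quad0<\tau\le\tfrac12.\tag{3.6}$$

*Step 3: the set $D$ and the mapping $T$.* Let $y_0=b+\rho\kappa z_0\in Q$. This point is a convex combination, with positive weights, of $b$ and $y_0+z_0$. By (3.2), $h[y_0+z_0,y_0]<0$, and therefore $h[b,y_0]>0$. Thus $b$ does not belong to the nonempty closed convex set
$$W=\{x\in K:h[x,y_0]\le0\}.$$
Choose a continuous affine function ℓ on $X$ with $\ell(b)<0$ and $\ell>0$ on $W$. Since $d_k\rightharpoonup0$, there is $k_0\ge 1$ such that $\ell(b+\rho d_k)<0$ for $k\ge k_0$. Define
$$D=\Big\{b+\rho\Big(\nu_0\kappa z_0+\sum_{k\ge k_0}\nu_kd_k\Big):\ \nu_0,\nu_k\ge0,\ \nu_0+\sum_{k\ge k_0}\nu_k\le1\Big\}.\tag{3.7}$$
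Then $y_0\in D\subset Q$. The coefficients in (3.7) range over a weak\* compact convex subset of $\ell_1=c_0^*$. The parametrization is affine, and it is weak\*-to-weak continuous because $d_k\rightharpoonup0$. Hence $D$ is weakly compact and convex.

Define $\Gamma:\mathbb R\to C_\eta$ by
$$\Gamma(s)=h\quad(s\le0),\qquad\Gamma(1/k)=g_k+af_0\quad(k\ge k_0),$$
taking Γ affine on each $[1/(k+1),1/k]$, $k\ge k_0$, and constant on $[1/k_0,\infty)$. This curve is bounded. It is weak\* continuous because $g_k+af_0\to h$ weak\*. Consequently $T=\Gamma\circ\ell$ is a mapping of the kind allowed in (iii).

*Step 4: no point is a solution.* Let $x\in D$. If $\ell(x)\le0$, then $Tx=h$ and $x\notin W$, so
$$\langle Tx,\eta(y_0,x)\rangle=-h[x,y_0]<0.$$
If $\ell(x)>0$, then $Tx$ has the form (3.5) with $k\ge k_0$. Moreover, $\nu_0>0$ in any representation (3.7) of $x$, since ℓ is negative at $b$ and at $b+\rho d_i$ for all $i\ge k_0$. Let $j$ be the index in (3.6). For small $\tau>0$, the point
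$$v=x+\tau t(d_j-\kappa z_0)$$
lies in $D$, because it is obtained by moving the weight $\tau t/\rho$ from $\nu_0$ to $\nu_j$. By (3.6), $\langle Tx,\eta(v,x)\rangle<0$. Thus (iii) fails. □

We say that a kernel has the *solvability property* if statement (ii) of Theorem 3.1 holds. For differentiable kernels, it amounts to compactness of the adjoint of the derivative on the cone $C_\eta$.

**THEOREM 3.2.** *Let $X$ be reflexive, $\operatorname{int}K\ne\emptyset$, and let η be a regular kernel. Suppose that, for each $u\in\operatorname{int}K$, the mapping $\eta(\cdot,u)$ has a Fréchet derivative $S_u$ at $u$. Then η has the solvability property if and only if*
$$H_u=\{f\circ S_u:\ f\in C_\eta,\ \|f\|\le1\}$$
*is norm compact for every $u\in\operatorname{int}K$.*

*Proof.* By Theorem 3.1, it suffices to compare this condition with (L).

Suppose that the sets $H_u$ are compact, and let $f_n$, $u_n$, $u$ be as in Definition 1.4. If $u\in\operatorname{int}K$, convexity and compactness give
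$$f_n[u_n,u]\ge\langle f_n\circ S_u,u_n-u\rangle\to0.$$
For general $u$, fix $w\in\operatorname{int}K$ and apply this case to $(1-s)u_n+sw\rightharpoonup(1-s)u+sw$. By regularity, this replacement changes $f_n[u_n,u]$ by an amount that tends to zero with $s$, uniformly in $n$. Hence (L) holds at $u$.

Suppose next that some $H_u$ is not compact. By reflexivity there are $f_n\rightharpoonup f$ in $C_\eta$ and $c>0$ with $\|f_n\|\le1$ and $\|(f_n-f)\circ S_u\|>c$. Choose unit vectors $\xi_n$ with $\langle f_n-f,S_u\xi_n\rangle<-c$. We may assume that $\xi_n\rightharpoonup\xi$. Then $z_n=\xi_n-\xi$ is weakly null and $\limsup\langle f_n,S_uz_n\rangle\le-c$. For a small fixed $t>0$, Fréchet differentiability gives $\limsup f_n[u+tz_n,u]\le-ct/2$. So (L) fails. □

We next consider the kernel of [15, Example 1.1] on Sobolev spaces. The negative part of the proof uses the periodic array of small balls of Cioranescu and Murat [4].

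**THEOREM 3.3.** *Let $N\ge1$, $1<q<\infty$, $X=W^{1,q}((0,1)^N)$ and $K=\{x\in X:|x|\le1\text{ a.e.}\}$. Then $\eta(x,y)=e^x-e^y$ is a regular kernel, and $\eta(\cdot,0)$ is not completely continuous. This kernel has the solvability property if and only if $q>N$.*

*Proof.* The chain rule shows that η is bounded on bounded sets and that
$$\nabla(e^{x'}-e^x)=e^{x'}\nabla(x'-x)+(e^{x'}-e^x)\nabla x.$$
Norm continuity on $K$ follows by dominated convergence. If $x'=x+s(w-x)$ with $x,w\in K$, then $\|x'-x\|_\infty\le2s$, and the same identity gives $\|e^{x'}-e^x\|\le Cs(\|x\|+\|w\|)$. Thus η is regular. The functions $u_n(\theta)=n^{-1}\sin(n\pi\theta_1)$ are weakly null in $X$, but $\|e^{u_n}-1\|$ does not tend to zero. By Theorem 3.1, it remains to decide when (L) holds.

Let $q>N$. Then $X$ is an algebra, compactly embedded in $C([0,1]^N)$. If $f\in C_\eta$ and $\xi\in X$, the function $s\mapsto\langle f,e^{s\xi}\rangle$ is convex near $0$, so $\langle f,\xi^2\rangle\ge0$. Every element of $X$ with a positive minimum is a square in $X$. Applying this to $c\pm\xi$ with $c>\|\xi\|_\infty$, we get
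$$|\langle f,\xi\rangle|\le\langle f,1\rangle\|\xi\|_\infty,\qquad f\in C_\eta,\ \xi\in X.$$
If $u_n\rightharpoonup u$ in $K$, then $e^{u_n}\to e^u$ uniformly. Hence $f_n[u_n,u]\to0$ for every bounded sequence in $C_\eta$, and (L) holds.

Let $q\le N$. Divide the cube into $n^N$ equal cubes, and let $B_i$ be their inscribed balls, with centers $c_i$ and radius $R=1/(2n)$. Denote the area of the unit sphere by $\sigma_N$, and put
$$J(s)=\int_s^R(\sigma_N\tau^{N-1})^{-1/(q-1)}\,d\tau.$$
Since $q\le N$, we have $J(0^+)=\infty$. So there is $r\in(0,R)$ with $J(r)^{q-1}=n^N$. Define
$$\psi_n(\theta)=\min\{1,J(|\theta-c_i|)/J(r)\}\quad\text{on }B_i,$$
and $\psi_n=0$ outside the balls. Then $0\le\psi_n\le1$ and $\|\nabla\psi_n\|_q^q=n^NJ(r)^{1-q}=1$. Poincaré's inequality on each ball gives $\|\psi_n\|_q\le C/n$. Therefore $\psi_n\rightharpoonup0$.

For $\xi\in X$, let $m_i(\xi,s)$ be the mean of the trace of ξ on the sphere $|\theta-c_i|=s$, and set
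$$\langle f_n,\xi\rangle=n^{-N}\sum_im_i(\xi,r).$$
Radial integration with Hölder's inequality, and the scaled trace inequality, give respectively
$$|m_i(\xi,r)-m_i(\xi,R)|\le J(r)^{(q-1)/q}\|\nabla\xi\|_{L^q(B_i)}=n^{N/q}\|\nabla\xi\|_{L^q(B_i)},$$
$$|m_i(\xi,R)|\le Cn^{N/q}\|\xi\|_{W^{1,q}(B_i)}.$$
Summing over $i$ and using Hölder's inequality again, we find that $(f_n)$ is bounded in $X^*$. It thus has a weak\* convergent subsequence. Each $f_n$ is a positive functional and so belongs to $C_\eta$. Since
$$f_n[-\psi_n,0]=e^{-1}-1<0,$$
condition (L) fails at $0$. □

**EXAMPLE 3.1.** Let $\varphi:\mathbb R\to\mathbb R$ be convex, Lipschitz and not affine, with $\varphi(0)=0$. Let $K=X$ be $\ell_q$ or $L^q(0,1)$, where $1<q<\infty$, and put $\eta(x,y)=\varphi\circ x-\varphi\circ y$. This kernel is Lipschitz, and $C_\eta$ is the nonnegative cone of $X^*$.

On $\ell_q$, the kernel has the solvability property if and only if $\varphi\ge0$. Indeed, if $\varphi\ge0$, then Fatou's lemma gives (L). If $\varphi(c)<0$, then $f_n=\mathbf e_n$ and $u_n=c\,\mathbf e_n$ violate (L) at $0$.

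On $L^q(0,1)$, it never has the solvability property. Choose $c,c'$ with $\varphi(c+c')<\varphi(c)$, and let $r_n$ be the Rademacher functions. Then $f_n=1+r_n$ and $u_n=c+c'r_n\rightharpoonup c$ satisfy $f_n[u_n,c]=\varphi(c+c')-\varphi(c)<0$.

For $\varphi(s)=|s|$, however, $u=0$ solves every η-admissible problem on every set $D$ containing $0$, in either space. So Theorem 3.1(ii) cannot be replaced by solvability on one prescribed set.

**EXAMPLE 3.2.** Let $X=\ell_2$, $K=\{x\ge0:\|x\|\le1\}$, and, for $n\ge1$,
$$\chi_n(x)=\max\Big\{0,\,1-n\sum_{i<n}x_i\Big\},\qquad\eta(x,y)_n=y_n\chi_n(x)-x_n\chi_n(y).$$
The coordinates of η are continuous and $|\eta(x,y)_n|\le x_n+y_n$, so η is a bounded, norm continuous kernel. We have $\mathbf e_n\in C_\eta$ and $\mathbf e_n[\mathbf e_n,0]=-1$. Hence (L) fails at $0$.

If $u\ne0$, then all but finitely many $\chi_n$ vanish on a common weak neighborhood of $u$ in $K$. Thus $\|\eta(x,u)\|\to0$ as $x\rightharpoonup u$, and (L) holds at $u$. Since $0$ is an extreme point of $K$, Theorem 2.1 shows that η has the solvability property. So regularity cannot be weakened to continuity and boundedness in Theorem 3.1.

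**REMARK 3.1.** Within the class of regular kernels, Theorem 3.1 identifies the weakest condition that can replace complete continuity in [15, Theorem 3.1] if the conclusion is to hold on all weakly compact convex subsets. This remains so if α is required to be convex, since the counterexamples have $\alpha=0$. Nonlinearity of the kernel can restore solvability. For example, on $W^{1,2}(0,1)$ the kernel $x-y$ admits unsolvable problems on balls [8], whereas the kernel $e^x-e^y$ of Theorem 3.3 has the solvability property.
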